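\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\huge{Tight Binary Bounds for the Chernoff Radius and Power-Mean Divergences of Many Probability Measures}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a family of probability measures on $\Reals^d$ with finite nonzero covariance matrices. Let $\rho$ be the least number such that one point lies within $\rho\sigma_P$ of the mean of every member $P$, where $\sigma_P^2$ is the largest eigenvalue of the covariance of $P$. We prove that the Chernoff radius of the family is at least $\frac12\log(1+\rho^2)$, whatever the dimension and the number of measures. For every $\rho$, a pair of two-element measures attains this value. For finitely many measures with a common covariance bound and with means equidistant from their weighted average, we prove the analogous tight bound for the power-mean divergences of orders in $[-1,1]$. These extend the triangular discrimination, the squared Hellinger distance and the Jensen--Shannon divergence. As an application, the minimax error for estimating a mean vector from $n$ independent samples with confidence $1-\delta$ and unknown covariance is $(1+o(1))\sigma_P\sqrt{\delta^{-2/n}-1}$, provided that $d=o(\log(1/\delta))$ and $\log(1/\delta)=O(n)$.
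\end{abstract}

\section{Introduction}
If two probability measures on the real line have given means and variances, several important divergences are smallest when both measures live on the same two points. This holds for the $\chi^2$-divergence~\cite{CR}, the Kullback--Leibler divergence~\cite{NS}, the Hellinger distance~\cite{N20} and the $\alpha$-divergences with $-1\le\alpha\le2$~\cite{N21}. For equal variances, Nishiyama~\cite{N22} proved the same for a class of symmetric $f$-divergences which contains the triangular discrimination and the Jensen--Shannon divergence.

Such bounds compare measures two at a time, so they control the \emph{diameter} of the set of means of measures that are hard to distinguish. An estimator must be close to all these means at once, and what matters for it is the \emph{radius} of the set. On the line the two questions are equivalent. In $\Reals^d$, passing from one to the other by Jung's theorem~\cite{Jung} costs a factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price~\cite{GHP} showed that this loss really occurs for small total variation neighborhoods, and that a part of it can be avoided for independent samples.

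We show that for the Kullback--Leibler divergence there is no loss at any radius. Theorem~\ref{th1} states that the means of all $P$ with $D(Q\|P)\le\beta$ lie within $\sigma_P\sqrt{e^{2\beta}-1}$ of one point, where $\sigma_P^2<\infty$ is the largest eigenvalue of the covariance of $P$. The binary pair of~\cite{N22} is therefore extremal among families of any size, in any dimension and with different covariances. Theorem~\ref{th2} extends the equal-variance bounds of~\cite{N22} for the triangular discrimination, the Hellinger distance and the Jensen--Shannon divergence to finitely many measures. It assumes a common covariance bound and means equidistant from their weighted average.

Our main application is the estimation of a mean from $n$ samples with confidence $1-\delta$, assuming only finite second moments. On the line, the Gaussian error $\sigma\sqrt{2\log(1/\delta)/n}$ is asymptotically attainable when $1\ll\log(1/\delta)\ll n$~\cite{Cat,LV}; see also~\cite{PZ}. For vectors, bounds with larger constants are given in~\cite{LM,GHP,Rub}. When $\log(1/\delta)$ is of order $n$, the Gaussian error is not attainable. In that regime, Degenne and Mathieu~\cite{DM} obtained nearly matching bounds of the form $\sigma\sqrt{\delta^{-2/n}-1}$ on the line with a known variance. Theorem~\ref{th3} shows that the same formula is asymptotically exact for vectors with unknown covariance, when $d=o(\log(1/\delta))$ and $\log(1/\delta)=O(n)$.

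The proofs use operator means~\cite{KA} of moment matrices. Bounds for two measures by functions of their moment matrices were studied by Bach~\cite{Bach}.

\section{Preliminaries}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $u_+:=\max(u,0)$. All measures are Borel measures on $\Reals^d$. Densities are taken with respect to a dominating measure $\mu$. For a probability measure $Q$ and a finite measure $\nu$, we put
\begin{align}
D(Q\|\nu):=\int\log\frac{\dif Q}{\dif\nu}\,\dif Q
\end{align}
if $Q\ll\nu$, and $D(Q\|\nu):=\infty$ otherwise. Jensen's inequality gives $D(Q\|\nu)\ge-\log\nu(\Reals^d)$.

If a probability measure $P$ has finite second moments, then $m_P$ is its mean, $\Sigma_P$ is its covariance matrix, and $\sigma_P^2$ is the largest eigenvalue of $\Sigma_P$.

\begin{definition}
Let $\cP$ be a nonempty family of probability measures with $0<\sigma_P<\infty$. Its {\em Chernoff radius} and its {\em separation} are
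\begin{align}
C(\cP):=\inf_Q\sup_{P\in\cP}D(Q\|P),\qquad
\rho(\cP):=\inf_{z\in\Reals^d}\sup_{P\in\cP}\frac{|m_P-z|}{\sigma_P},
\end{align}
where $Q$ ranges over all probability measures.
\end{definition}
For two measures, $C$ is the Chernoff information and the separation is $|m_{P_1}-m_{P_2}|/(\sigma_{P_1}+\sigma_{P_2})$.

\begin{definition}
Let $w_1,\dots,w_N$ be positive weights with sum $1$. Let $M_\gamma(p_1,\dots,p_N):=(\sum_iw_ip_i^\gamma)^{1/\gamma}$ and $M_0:=\prod_ip_i^{w_i}$, extended by continuity to zero arguments. The {\em power-mean divergence} of probability measures $P_1,\dots,P_N$ with densities $p_i$ is
\begin{align}
D_\gamma(P_1,\dots,P_N)&:=\frac1{1-\gamma}\Bigl(1-\int M_\gamma(p_1,\dots,p_N)\,\dif\mu\Bigr),\qquad\gamma<1,\\
D_1(P_1,\dots,P_N)&:=\sum_iw_iD\Bigl(P_i\Big\|\sum_jw_jP_j\Bigr).
\end{align}
\end{definition}
These quantities go back to~\cite{Mat,Sib}; see~\cite{OV} for two measures. For $N=2$ and equal weights they are symmetric $f$-divergences:
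\begin{itemize}
\item $2D_{-1}=\frac12\int\frac{(p_1-p_2)^2}{p_1+p_2}\dif\mu$ is the triangular discrimination;
\item $D_0=1-\int\sqrt{p_1p_2}\,\dif\mu$ is the squared Hellinger distance;
\item $D_1$ is the Jensen--Shannon divergence.
\end{itemize}

\begin{definition}
Fix a unit vector $v$. Following~\cite{N22}, let $R_t$ and $R_t^\dagger$ give the points $(-v,v)$ the masses $(\frac{1-t}2,\frac{1+t}2)$ and $(\frac{1+t}2,\frac{1-t}2)$. We write $g_\gamma(t):=D_\gamma(R_t,R_t^\dagger)$, with equal weights. With each $\rho>0$ we associate $r,t,\beta,\kappa$ by
\begin{align}
\label{par}
\rho=\sinh r,\quad t=\tanh r=\frac{\rho}{\sqrt{1+\rho^2}},\quad
\beta=\log\cosh r=\frac12\log(1+\rho^2),\quad \kappa=1-\frac tr\in(0,1).
\end{align}
\end{definition}
The measures $R_t,R_t^\dagger$ have means $\pm tv$ and variance $1-t^2$ along $v$. Their separation is thus $\rho$.

\begin{definition}
For $x\in\Reals^d$, let $\tilde x:=(1,x)\in\Reals^{d+1}$. For a finite measure $\nu$ with finite second moments, and for $m\in\Reals^d$ and $\sigma>0$, put
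\begin{align}
A(\nu):=\int\tilde x\tilde x^{\top}\dif\nu,\qquad
A(m,\sigma):=\begin{pmatrix}1&m^\top\\ m&mm^\top+\sigma^2I\end{pmatrix}.
\end{align}
For a probability measure $Q$, put
\begin{align}
K_Q(m,\sigma):=\inf\{D(Q\|\nu): A(\nu)\preceq A(m,\sigma)\}.
\end{align}
\end{definition}
This is a variant of the function $\mathrm{KL}_{\inf}$ of~\cite{AJK,DM}. The constraint forces $\nu(\Reals^d)\le1$. Also, $A(P)\preceq A(m_P,\sigma)$ for $\sigma>\sigma_P$. Hence
\begin{align}
\label{Kbasic}
K_Q\ge0,\qquad K_Q(m_P,\sigma)\le D(Q\|P)\quad\text{for }\sigma>\sigma_P.
\end{align}
A translation or dilation of $\Reals^d$ acts on $A(\nu)$ and $A(m,\sigma)$ by the same congruence, so we may use these maps to normalize. Finally, for $|t|<1$ and a unit vector $v$, direct multiplication shows that
\begin{align}
\label{eig}
A\bigl(tv,\sqrt{1-t^2}\bigr)\text{ has eigenvalue }1\pm t\text{ on }(1,\pm v),\text{ and }1-t^2\text{ on }\{0\}\times v^\perp.
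\end{align}

\section{Main results}
In both theorems, $d\ge1$ and $\rho>0$ are arbitrary, and $t,\beta,\kappa$ are given by \eqref{par}.

\begin{theorem}
\label{th1}
For every probability measure $Q$ there is a point $z\in\Reals^d$ such that
\begin{align}
\label{th1a}
|m_P-z|\le\rho\,\sigma_P\exp\Bigl(\frac{(D(Q\|P)-\beta)_+}{\kappa}\Bigr)
\end{align}
for all probability measures $P$ with finite second moments and $D(Q\|P)<\infty$. In particular, $D(Q\|P)\le\beta$ implies $|m_P-z|\le\sigma_P\sqrt{e^{2\beta}-1}$. Moreover,
\begin{align}
\label{th1b}
\min_{\cP:\,\rho(\cP)=\rho}C(\cP)=\frac12\log(1+\rho^2),
\end{align}
and $\cP=\{R_t,R_t^\dagger\}$ is a minimizer.
\end{theorem}
For two measures, \eqref{th1b} follows from the Hellinger bound of~\cite{N20}. So does the case $d=1$, because pairwise intersecting compact intervals have a common point. The new case of \eqref{th1b} is that of three or more measures in dimension $d\ge2$.

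\begin{theorem}
\label{th2}
Let $\sigma>0$. Suppose that $P_1,\dots,P_N$ and the weights $w_i$ satisfy
\begin{align}
\label{th2a}
\sigma_{P_i}\le\sigma,\qquad\Bigl|m_{P_i}-\sum_jw_jm_{P_j}\Bigr|=\rho\sigma\qquad(1\le i\le N).
\end{align}
Then, for every $\gamma\in[-1,1]$,
\begin{align}
\label{th2b}
D_\gamma(P_1,\dots,P_N)\ge g_\gamma(t).
\end{align}
Equality holds for a dilation of $(R_t,R_t^\dagger)$ with equal weights. For every $\gamma<-1$, some pair satisfies \eqref{th2a} and violates \eqref{th2b}.
\end{theorem}
Tightness refers to a given value of $\rho$. We do not claim that these bounds are attained for every prescribed configuration of means.

\subsection{Proofs}
We need three lemmas. The first is a special case of the known inequality for operator means under positive maps~\cite{Ando,KA}. For $s\in(0,1)$ and $\gamma\in[-1,1]$, let $\phi_s(x):=(1-s+sx^\gamma)^{1/\gamma}$, with $\phi_s(x):=x^s$ when $\gamma=0$.

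\begin{lemma}
\label{lem1}
Let $A_0,A_1$ be commuting positive definite matrices. Let $\nu_0,\nu_1$ have densities $f_0,f_1$ and satisfy $A(\nu_i)\preceq A_i$. Let $\nu$ have density $M_\gamma(f_0,f_1)$, with weights $(1-s,s)$ and $\gamma\in[-1,1]$. Then $A(\nu)\preceq A_0\,\phi_s(A_0^{-1}A_1)$.
\end{lemma}
\begin{proof}
The function $\phi_s$ is positive on $(0,\infty)$, and its analytic continuation maps the upper half-plane into itself. It is therefore operator monotone. Since $\phi_s(1)=1$, the representation in~\cite{KA} gives a probability measure $\pi$ on $[0,1]$ with
\begin{align}
\phi_s(x)=\int\Bigl(1-\lambda+\frac\lambda x\Bigr)^{-1}\dif\pi(\lambda).
\end{align}
It thus suffices to prove $\int f\,\tilde x\tilde x^\top\dif\mu\preceq H$ for $0<\lambda<1$, where
\begin{align}
f:=\Bigl(\frac{1-\lambda}{f_0}+\frac\lambda{f_1}\Bigr)^{-1},\qquad H:=\bigl((1-\lambda)A_0^{-1}+\lambda A_1^{-1}\bigr)^{-1}.
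\end{align}
Given $u\in\Reals^{d+1}$, put $u_i:=A_i^{-1}Hu$, so that $u=(1-\lambda)u_0+\lambda u_1$. By the Cauchy--Schwarz inequality,
\begin{align}
f\,(u^\top\tilde x)^2\le(1-\lambda)f_0\,(u_0^\top\tilde x)^2+\lambda f_1\,(u_1^\top\tilde x)^2.
\end{align}
The integral of the right side is at most $(1-\lambda)u_0^\top A_0u_0+\lambda u_1^\top A_1u_1=u^\top Hu$.
\end{proof}

The next lemma removes the dimension from the problem. The curve in its statement traces the means and standard deviations of the measures on the two points $x_0\pm hv$.

\begin{lemma}
\label{lem2}
Suppose that $K_Q$ is finite. Let $x_0\in\Reals^d$, $h>0$ and $|v|=1$, and put
\begin{align}
\label{arc}
m(\theta):=x_0+hv\tanh\theta,\qquad\sigma(\theta):=\frac h{\cosh\theta}.
\end{align}
Then $F(\theta):=K_Q(m(\theta),\sigma(\theta))-\log\cosh\theta$ is convex on $\Reals$.
\end{lemma}
\begin{proof}
We may take $x_0=0$ and $h=1$. Put $B(\theta):=\cosh\theta\cdot A(m(\theta),\sigma(\theta))$. Since $D(Q\|\lambda\nu)=D(Q\|\nu)-\log\lambda$,
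\begin{align}
F(\theta)=\inf\{D(Q\|\nu):A(\nu)\preceq B(\theta)\}.
\end{align}
By \eqref{eig}, the matrices $B(\theta)$ have common eigenvectors, with eigenvalues $e^\theta$, $e^{-\theta}$ and $1/\cosh\theta$. Each of these is log-concave in $\theta$. Therefore
\begin{align}
\label{logconc}
B(\theta_0)^{1-s}B(\theta_1)^s\preceq B((1-s)\theta_0+s\theta_1).
\end{align}
Let $A(\nu_i)\preceq B(\theta_i)$ for $i=0,1$, and let $\nu$ have density $f_0^{1-s}f_1^s$. By Lemma~\ref{lem1} with $\gamma=0$, the matrix $A(\nu)$ is bounded by the left side of \eqref{logconc}. Also, $D(Q\|\nu)=(1-s)D(Q\|\nu_0)+sD(Q\|\nu_1)$. Taking infima over $\nu_0$ and $\nu_1$ proves the lemma.
\end{proof}

The last lemma is the scalar inequality that handles different variances.

\begin{lemma}
\label{lem3}
Let $r,t,\beta,\kappa$ be as in \eqref{par}, and let $c:=1-\kappa=t/r$. Then $\kappa\ge t^2/3$. For $a\in\Reals$, define $\ell_a>0$ and $y$ by
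\begin{align}
\sinh\ell_a=\sinh r\cosh a,\qquad
y:=\begin{cases}\artanh(c\tanh a),&a\ge0,\\ a,&a<0.\end{cases}
\end{align}
Then $0\le a-y\le\ell_a$, and for all $\ell\ge\ell_a$,
\begin{align}
\label{lem3a}
\Lambda(a,\ell):=\log\frac{\cosh(\ell-a)}{\cosh y}+c(\ell-a+y)\tanh a\ \ge\ \beta+\kappa\log\frac{\sinh\ell}{\sinh\ell_a}.
\end{align}
\end{lemma}
\begin{proof}
{\em Step 1: preliminary bounds.} We have
\begin{align}
r=\sum_{j\ge0}\frac{t^{2j+1}}{2j+1}\ge\sum_{j\ge0}\frac{t^{2j+1}}{3^j}=\frac t{1-t^2/3},
\end{align}
so $t^2\le3\kappa$. The derivative of $\sinh r\,(\cosh r)^{-1/3}$ is $\frac23(\cosh r)^{2/3}+\frac13(\cosh r)^{-4/3}\ge1$. This gives Lazarevi\'c's inequality $\sinh^3r\ge r^3\cosh r$, that is, $c^3\ge1-t^2$. Thus
\begin{align}
\label{kap}
\kappa\le1-c^3\le t^2\le3\kappa.
\end{align}
Substituting $1-c^3=3\kappa-3\kappa^2+\kappa^3$, we also get
\begin{align}
\label{kap2}
t^2-3\kappa+2\kappa^{3/2}\ge\kappa^{3/2}(1-\sqrt\kappa)^2(2+\sqrt\kappa)\ge0.
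\end{align}
Write $u:=\tanh a$. For $a\ge0$ we have $y\le a$ and
\begin{align}
\frac{\sinh(a-y)}{\cosh a}=\frac{\kappa u}{\sqrt{1-c^2u^2}}\le\frac{\kappa}{\sqrt{1-c^2}}\le\sqrt\kappa\le t\le\sinh r.
\end{align}
Hence $0\le a-y\le\ell_a$. For $a<0$ this is trivial.

{\em Step 2: the case $\ell=\ell_a$.} Define $\tau$ by $\sinh\tau=t\sinh a$, and put $T:=\tanh\tau$ and $S:=\sinh^2a$. A prime denotes the derivative in $a$. The definitions give
\begin{gather}
\cosh\ell_a=\cosh r\cosh\tau,\qquad\cosh(\ell_a-a)=e^{-\tau}\cosh r\cosh a,\qquad 1-T^2=\frac1{1+t^2S},\label{id1}\\
\tau'=\tanh\ell_a=\frac{t\cosh a}{\cosh\tau},\qquad\ell_a'=u\tanh\ell_a=T.\label{id2}
\end{gather}
By \eqref{id1}, the function $\Phi(a):=\Lambda(a,\ell_a)-\beta$ equals $\Phi_0+\Phi_1$, where
\begin{align}
\Phi_0:=cu\ell_a-\tau,\qquad\Phi_1:=\log\frac{\cosh a}{\cosh y}-cu(a-y).
\end{align}
Note that $\Phi_1=0$ for $a\le0$. Put $\Psi_i:=\Phi_i'\cosh^2a$. Using \eqref{id2}, and $\tanh y=cu$ for $a\ge0$, we find
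\begin{align}
\Psi_0=c\ell_a-(1+\kappa S)\tanh\ell_a,\qquad
\Psi_1=\kappa\sinh a\cosh a-c(a-y)\quad(a\ge0).
\end{align}
Since $cr=t$, the functions $\Phi,\Psi_0,\Psi_1$ vanish at $a=0$. To prove $\Phi\ge0$, it is thus enough to show that $\Psi_0+\Psi_1$ is non-decreasing.

Let $b:=1-c^2=2\kappa-\kappa^2$. For $a>0$ we have $y'=c/(1+bS)$. Differentiating again,
\begin{align}
\Psi_0'&=T\Bigl[c-2\kappa(1+S)-\frac{(1+\kappa S)(1-t^2)}{1+t^2S}\Bigr]
=(1+S)\,T\bigl[(t^2-\kappa)(1-T^2)-2\kappa\bigr],\label{psi0}\\
\Psi_1'&=\kappa(1+2S)-c+\frac{c^2}{1+bS}=(1+S)\Bigl[2\kappa-\frac b{1+bS}\Bigr]\qquad(a>0).\label{psi1}
\end{align}
If $a<0$, then $T<0$, and the last bracket in \eqref{psi0} is nonpositive by \eqref{kap}. Hence $\Psi_0'\ge0$.

If $a>0$, then $0<T<1$. The inequality between harmonic and arithmetic means gives
\begin{align}
\frac b{1+bS}=(1-T^2)\Bigl(\frac{1-T^2}b+\frac{T^2}{t^2}\Bigr)^{-1}\le(1-T^2)\bigl(b(1-T^2)+t^2T^2\bigr).
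\end{align}
Together with \eqref{psi0}, \eqref{psi1} and \eqref{kap2}, this yields
\begin{align}
\frac{\Psi_0'+\Psi_1'}{(1+S)(1-T^2)}
&\ge\frac{2\kappa}{1+T}+(t^2-\kappa)T-(2\kappa-\kappa^2)(1-T^2)-t^2T^2\nonumber\\
&=T(1-T)\Bigl[t^2-3\kappa+\kappa\frac T{1+T}+\kappa^2\frac{1+T}T\Bigr]\nonumber\\
&\ge T(1-T)\bigl[t^2-3\kappa+2\kappa^{3/2}\bigr]\ge0.
\end{align}
This proves \eqref{lem3a} for $\ell=\ell_a$.

{\em Step 3: the case $\ell>\ell_a$.} We have $\partial_\ell\Lambda=\tanh(\ell-a)+cu$. By \eqref{id1}, $\tanh(\ell_a-a)+u=te^\tau/\cosh a$. At $\ell=\ell_a$, \eqref{id2} therefore gives
\begin{align}
\tanh\ell\cdot\partial_\ell\Lambda=t^2(1+T)-\kappa T=\kappa+(t^2-\kappa)(1+T)\ge\kappa.
\end{align}
Both factors on the left are positive at $\ell_a$ and increase with $\ell$. Hence $\partial_\ell\Lambda\ge\kappa\coth\ell$ for all $\ell\ge\ell_a$. Integration gives \eqref{lem3a}.
\end{proof}

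\subsubsection{Proof of Theorem~\ref{th1}}\mbox{}
\begin{proof}
We may assume that some $P$ with finite second moments has $D(Q\|P)<\infty$. Each $A(m,\sigma)$ is positive definite, so it dominates $A(\epsilon P)$ for small $\epsilon>0$. Hence $K:=K_Q$ is finite. It is also continuous, because $A(m,\sigma)\preceq\lambda A(m',\sigma')$ implies $K(m',\sigma')\le K(m,\sigma)+\log\lambda$.

We show that the closed balls
\begin{align}
\label{balls}
\mathcal B_{m,\sigma}:=\Bigl\{z:|m-z|\le\rho\sigma\exp\bigl((K(m,\sigma)-\beta)_+/\kappa\bigr)\Bigr\},\qquad m\in\Reals^d,\ \sigma>0,
\end{align}
have a common point. By compactness, it suffices to fix $\eta>0$ and to find a point in all the balls with $\sigma\ge\eta$.

Choose $L$ such that $E:=\{x:|x|\le L\}$ has $Q(E)\ge\frac12$. If $A(\nu)\preceq A(m,\sigma)$, then $\int(v^\top(x-m))^2\dif\nu\le\sigma^2$ for every unit vector $v$. For $|m|>L$, this gives $\nu(E)\le\sigma^2/(|m|-L)^2$. The log-sum inequality gives $D(Q\|\nu)\ge-\frac12\log\nu(E)-\log2$, so that
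\begin{align}
K(m,\sigma)\ge\log\frac{|m|-L}{2\sigma}.
\end{align}
Since also $K\ge0$, the function
\begin{align}
\label{pen}
K(m,\sigma)+\kappa\log\sigma
\end{align}
has compact sublevel sets in $\{\sigma\ge\eta\}$. Let $(z,\sigma_0)$ minimize it on this set.

Take any $(m,\sigma)$ with $\sigma\ge\eta$. If $|m-z|\le\rho\sigma$, then $z\in\mathcal B_{m,\sigma}$. Suppose that $|m-z|>\rho\sigma$. The points $(z,\sigma_0)$ and $(m,\sigma)$ lie on a semicircle \eqref{arc} with $v=(m-z)/|m-z|$. Write their parameters as $\theta=-a$ and $\theta=\ell-a$, where $\ell>0$. Then
\begin{align}
\label{ratio}
\frac{|m-z|}{\rho\sigma}=\frac{(\tanh(\ell-a)+\tanh a)\cosh(\ell-a)}{\sinh r}=\frac{\sinh\ell}{\sinh\ell_a},
\end{align}
and so $\ell>\ell_a$.

The arc between the two points stays in $\{\sigma\ge\eta\}$. On this arc, \eqref{pen} equals $F(\theta)+c\log\cosh\theta+\kappa\log h$, with $F$ from Lemma~\ref{lem2} and $c=1-\kappa$. By minimality, the right derivative of $F$ at $-a$ is at least $c\tanh a$. Since $F$ is convex, $F(\theta)-c\theta\tanh a$ is non-decreasing for $\theta\ge-a$.

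Let $y$ be as in Lemma~\ref{lem3}, so that $-a\le-y\le\ell-a$. From $K\ge0$ we have $F(-y)\ge-\log\cosh y$. Therefore
\begin{align}
K(m,\sigma)&=F(\ell-a)+\log\cosh(\ell-a)\nonumber\\
&\ge F(-y)+c(\ell-a+y)\tanh a+\log\cosh(\ell-a)\nonumber\\
&\ge\Lambda(a,\ell)\ge\beta+\kappa\log\frac{|m-z|}{\rho\sigma},
\end{align}
where the last step uses Lemma~\ref{lem3} and \eqref{ratio}. Thus $z\in\mathcal B_{m,\sigma}$ in this case as well.

The balls \eqref{balls} therefore have a common point. Taking $m=m_P$, using \eqref{Kbasic} and letting $\sigma\downarrow\sigma_P$, we obtain \eqref{th1a}.

If $C(\cP)<\beta'$, then \eqref{th1a}, with the parameters that correspond to $\beta'$, gives $\rho(\cP)^2\le e^{2\beta'}-1$. Hence $C(\cP)\ge\frac12\log(1+\rho(\cP)^2)$. The pair $\{R_t,R_t^\dagger\}$ has separation $\rho$, and $D(R_0\|R_t)=D(R_0\|R_t^\dagger)=-\frac12\log(1-t^2)=\beta$. This proves \eqref{th1b}.
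\end{proof}

\begin{remark}
The curves \eqref{arc} are geodesics of the hyperbolic half-space $\{(m,\sigma)\}$. Geodesic convexity is a known tool for Cauchy-type likelihoods~\cite{AMR}. For small $\beta$ we have $\kappa/2\sim\beta/3$. The penalty $\frac\kappa2\log\sigma^2$ in \eqref{pen} is thus analogous to the rule of Lee and Valiant~\cite{LV}, who discard a total weight of $\frac13\log(1/\delta)$ samples.
\end{remark}

\subsubsection{Proof of Theorem~\ref{th2}}\mbox{}
\begin{proof}
We build the mean of $N$ measures from small two-variable steps, an idea that underlies the matrix means of Lim and P\'alfia~\cite{LP}. After a translation and a dilation, $\sigma^2=1-t^2$ and $m_{P_i}=tv_i$, where $|v_i|=1$ and $\sum_iw_iv_i=0$.

First let $-1\le\gamma<1$. Put $Z:=\int M_\gamma(p_1,\dots,p_N)\dif\mu$, and let $Z_*$ be the power mean of order $\gamma$ of $1+t$ and $1-t$ with equal weights. We must show that $Z\le Z_*$, and we may assume that $Z>0$.

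Let $\psi(x):=(x^\gamma-1)/\gamma$, with $\psi:=\log$ when $\gamma=0$. Then $\phi_s(x)=1+s\psi(x)+O(s^2)$ as $s\downarrow0$. Put $B_i:=A(tv_i,\sqrt{1-t^2})/Z_*$. The numbers $\psi((1+t)/Z_*)$ and $\psi((1-t)/Z_*)$ have sum zero. Also $\psi((1-t^2)/Z_*)\le0$, because $1-t^2$ is the harmonic mean of $1\pm t$ and $\gamma\ge-1$. By \eqref{eig},
\begin{align}
\psi(B_i)\preceq\psi\Bigl(\frac{1+t}{Z_*}\Bigr)\begin{pmatrix}0&v_i^\top\\ v_i&0\end{pmatrix}.
\end{align}
Hence $\sum_iw_i\psi(B_i)\preceq0$. It follows that for some constant $C_0\ge0$ and all small $s>0$,
\begin{align}
\label{second}
\sum_iw_i\phi_s(B_i)\preceq(1+C_0s^2)I.
\end{align}

Let $Q$ have density $q:=M_\gamma(p_1,\dots,p_N)/Z$. For a finite measure $\nu$ with density $f$, put
\begin{align}
G(\nu):=\Bigl(\int(f/q)^\gamma\dif Q\Bigr)^{1/\gamma},
\end{align}
read as $\exp\int\log(f/q)\dif Q$ when $\gamma=0$. As a power mean of order less than one, $G$ is concave, positively homogeneous, and at most $\nu(\Reals^d)$. By the definition of $q$,
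\begin{align}
\label{GZ}
G(P_i)>0,\qquad M_\gamma(G(P_1),\dots,G(P_N))=Z.
\end{align}
Let $G_0:=\sup\{G(\nu):\nu\ll\mu,\ A(\nu)\preceq I\}$, so that $G_0\le1$. Since $Zq\le\sum_iw_ip_i$, a small multiple of $Q$ is admissible. Thus $G_0>0$.

Take an admissible $\nu$ with density $f$ and $G(\nu)>0$. Let $\nu_i$ have density $M_\gamma(f,p_i/Z_*)$, with weights $(1-s,s)$. Then
\begin{align}
G(\nu_i)=G(\nu)\,\phi_s\Bigl(\frac{G(P_i)}{Z_*G(\nu)}\Bigr),\qquad A(\nu_i)\preceq\phi_s(B_i),
\end{align}
the second relation by Lemma~\ref{lem1}. By \eqref{second}, the measure $(1+C_0s^2)^{-1}\sum_iw_i\nu_i$ is admissible. Concavity then gives $\sum_iw_iG(\nu_i)\le(1+C_0s^2)G_0$. Letting $G(\nu)\to G_0$, we obtain
\begin{align}
\sum_iw_i\phi_s\Bigl(\frac{G(P_i)}{Z_*G_0}\Bigr)\le1+C_0s^2.
\end{align}
The terms of first order in $s$ give $\sum_iw_i\psi(G(P_i)/(Z_*G_0))\le0$. By \eqref{GZ}, this says that $Z\le Z_*G_0\le Z_*$.

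For $\gamma=1$, let $\bar p:=\sum_iw_ip_i$ and $w_*:=\min_iw_i$. As $\gamma\uparrow1$, the function $(\bar p-M_\gamma)/(1-\gamma)$ tends to $\sum_iw_ip_i\log(p_i/\bar p)$. For $0<\gamma<1$, the bound $p_i\le\bar p/w_*$ gives $M_\gamma\ge\bar p\,w_*^{(1-\gamma)/\gamma}$, so this function lies between $0$ and $\gamma^{-1}\bar p\log(1/w_*)$. By dominated convergence, $D_\gamma\to D_1$ and $g_\gamma\to g_1$. This proves \eqref{th2b}. The equality case holds by the definition of $g_\gamma$.

Finally, let $\gamma<-1$. Let $P_\pm$ put mass $t^2$ at $\pm v$ and mass $1-t^2$ at $0$. Their means are $\pm t^2v$, and $\sigma_{P_\pm}^2=t^2(1-t^2)$. After a dilation, \eqref{th2a} holds with equal weights. However, $Z=1-t^2>Z_*$, so \eqref{th2b} fails.
\end{proof}

\section{Applications of main results}
\subsection{Inequalities for affinities and channels}
Let finitely many probability measures satisfy $\sigma_{P_i}\le\sigma$, and let the smallest ball containing their means have radius $\rho\sigma>0$. Its center is a convex combination of means on its boundary. The corresponding measures and weights satisfy \eqref{th2a}, and Theorem~\ref{th2} gives the following bounds. Each is attained by a binary pair.
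\begin{itemize}
\item Matusita's affinity ($\gamma=0$):
\begin{align}
\int\prod_ip_i^{w_i}\,\dif\mu\le\frac1{\sqrt{1+\rho^2}}.
\end{align}
\item Capacity ($\gamma=1$): the channel $i\mapsto P_i$ has capacity at least
\begin{align}
g_1(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t).
\end{align}
\item Gallager's function ($0<\gamma<1$): for every $\lambda>0$, the quantity
\begin{align}
E_0(\lambda,w)=-\log\int\Bigl(\sum_iw_ip_i^{1/(1+\lambda)}\Bigr)^{1+\lambda}\dif\mu
\end{align}
is at least its value for the binary symmetric channel with crossover probability $(1-t)/2$ and uniform input. The same comparison therefore holds for the random coding exponent~\cite{Gal} at every rate.
\end{itemize}

\subsection{Application for mean estimation}
Let $X_1,\dots,X_n$ be independent with law $P$, and let $\hat P_n$ be their empirical measure. Given $\delta\in(0,1)$, take $\rho=\sqrt{\delta^{-2/n}-1}$ in \eqref{par}. Then $\beta=\frac1n\log\frac1\delta$ and $t^2=1-\delta^{2/n}$.

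Let $\hat m$ be the point of least norm in the intersection of the balls \eqref{balls} for $Q=\hat P_n$. This intersection is nonempty by the proof of Theorem~\ref{th1}. The radii are Borel functions of the sample, and by continuity rational $(m,\sigma)$ suffice, so $\hat m$ is measurable. It depends only on the sample and on $\delta$. We make no claim about its computational cost. For $\sigma_P>0$, write $d_P:=\tr\Sigma_P/\sigma_P^2\in[1,d]$ for the effective rank.

\begin{theorem}
\label{th3}
{\em (a)} Let $0<\sigma_P<\infty$ and $\xi:=d_P/\bigl(n(1-\delta^{2/n})\bigr)$. With probability at least $1-\delta$,
\begin{align}
\label{th3a}
|\hat m-m_P|\le e^{\varepsilon(\xi)}\sigma_P\sqrt{\delta^{-2/n}-1},\qquad
\varepsilon(\xi):=\min_{J=2,3,\dots}\Bigl(\frac3J+9\xi J\log J\Bigr).
\end{align}
Here $\varepsilon(\xi)\to0$ as $\xi\to0$.

{\em (b)} Let $\rho^*(n,\delta,d)$ be the infimum of all $\rho$ for which some estimator has error at most $\rho\sigma_P$ with probability at least $1-\delta$, for every $P$ on $\Reals^d$ with finite second moments. Along any sequence with $d=o(\log(1/\delta))$ and $\log(1/\delta)=O(n)$,
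\begin{align}
\label{th3b}
\rho^*(n,\delta,d)=(1+o(1))\sqrt{\delta^{-2/n}-1}.
\end{align}
\end{theorem}
Thus, for $d=o(n)$, the optimal relation between the accuracy $\rho\sigma_P$ and the exponent $\beta>0$ of the error probability $e^{-n\beta}$ is $\beta=\frac12\log(1+\rho^2)$.

The proof needs a concentration bound for $K_{\hat P_n}$. We combine the duality and mixture argument of~\cite{AJK} with a Gaussian mixture, in the spirit of~\cite{CG}.

\begin{lemma}
\label{lem4}
Let $0<\sigma_P<\infty$, let $J\ge2$ be an integer, and put $\sigma_J:=(1-1/J)^{-3/2}\sigma_P$. Then
\begin{align}
\E\exp\bigl(nK_{\hat P_n}(m_P,\sigma_J)\bigr)\le J^{3Jd_P}.
\end{align}
\end{lemma}
\begin{proof}
Normalize so that $m_P=0$ and $\sigma_J=1$. Put $s:=1-1/J$, so that $\sigma_P^2=s^3$, and write $K:=K_{\hat P_n}(0,1)$.

Let $U$ maximize $\prod_i\tilde X_i^\top U\tilde X_i$ over positive semidefinite matrices of trace one, and put $f(x):=\tilde x^\top U\tilde x$. The maximum is at least $1$, so every $f(X_i)$ is positive. Differentiating at $U$ in the direction $uu^\top-U$, where $|u|=1$, gives $\sum_i(u^\top\tilde X_i)^2/f(X_i)\le n$. Hence $\dif\nu:=\dif\hat P_n/f$ satisfies $A(\nu)\preceq I=A(0,1)$, and
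\begin{align}
\label{dual}
nK\le\sum_i\log f(X_i).
\end{align}
Let $U_{00}$ be the upper left entry of $U$. Put $j:=\lfloor n(1-U_{00})\rfloor$ and $a_j:=\sqrt{1-j/n}$. Raising $U_{00}$ to $a_j^2$ and completing the square, we find $b\in\Reals^d$ and $V\succeq0$ with
\begin{align}
f(x)\le(a_j+b^\top x)^2+x^\top Vx,\qquad|b|^2+\tr V=1-U_{00}\le\frac{j+1}n.
\end{align}

Let $\pi$ be the Gaussian probability measure on complex $(J+1)\times d$ matrices $B$ with density proportional to $e^{-ns^2\|B\|^2}$, where $\|\cdot\|$ is the Frobenius norm. Let $e_1$ be the first basis vector of $\mathbb C^{J+1}$. For each $0\le j\le n$, put
\begin{align}
W_j:=\int\prod_i|a_je_1+BX_i|^2\,\dif\pi(B).
\end{align}
Every holomorphic polynomial $\varphi$ satisfies $|\varphi(B)|^2\le e^{ns^2\|B\|^2}\int|\varphi|^2\dif\pi$~\cite{Bar}. Applying this to the coordinates of $\bigotimes_i(a_je_1+BX_i)$ and summing, we get, for every $B$,
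\begin{align}
\label{fock}
\sum_i\log|a_je_1+BX_i|^2\le ns^2\|B\|^2+\log W_j.
\end{align}

Keep the sample fixed and choose $B$ at random. Its first row is $b^\top$. Its other $J$ rows are independent centered circular complex Gaussian vectors with covariance $V/(J-1)$. Then $\E_B\|B\|^2\le(j+1)/(ns)$. For fixed $x$, the variable $|a_je_1+Bx|^2$ is distributed as
\begin{align}
(a_j+b^\top x)^2+\frac{\Gamma}{J-1}\,x^\top Vx,
\end{align}
where $\Gamma$ has the gamma law with shape $J$ and scale one. We have $\E\log\Gamma\ge-\log\E\Gamma^{-1}=\log(J-1)$. For $c_1,c_2\ge0$, not both zero, the function $\theta\mapsto\log(c_1+c_2e^\theta)$ is convex and non-decreasing. Jensen's inequality thus gives $\E_B\log|a_je_1+BX_i|^2\ge\log f(X_i)$. Averaging \eqref{fock} over $B$ and using \eqref{dual}, we get $nK\le s(j+1)+\log W_j$. Therefore
\begin{align}
\label{sumW}
e^{nK}\le\sum_{j=0}^ne^{s(j+1)}W_j.
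\end{align}

We now average over the sample. Independence and the inequality $x^n\le e^{n(x-1)}$ for $x\ge0$ give
\begin{align}
\E W_j=\int\bigl(a_j^2+\tr B\Sigma_PB^*\bigr)^n\dif\pi(B)\le e^{-j}\det(I-\Sigma_P/s^2)^{-(J+1)}.
\end{align}
The eigenvalues of $\Sigma_P/s^2$ are $sx_k$, with $x_k\in[0,1]$ and $\sum_kx_k=d_P$. By convexity, $-\log(1-sx_k)\le x_k\log J$. Hence $\E W_j\le e^{-j}J^{(J+1)d_P}$. Also,
\begin{align}
\sum_{j\ge0}e^{s(j+1)-j}=\frac e{e^{1/J}-1}\le eJ\le J^3.
\end{align}
By \eqref{sumW}, $\E e^{nK}\le J^{(J+4)d_P}\le J^{3Jd_P}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
(a) Let $J$ attain the minimum in \eqref{th3a}. By Lemma~\ref{lem4} and Markov's inequality, with probability at least $1-\delta$,
\begin{align}
K_{\hat P_n}(m_P,\sigma_J)\le\beta+\frac{3Jd_P\log J}n.
\end{align}
We have $\hat m\in\mathcal B_{m_P,\sigma_J}$ and $\sigma_J\le e^{3/J}\sigma_P$. Lemma~\ref{lem3} gives $\kappa\ge(1-\delta^{2/n})/3$. These facts yield \eqref{th3a}.

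(b) Put $L:=\log(1/\delta)$. Since $L/n$ is bounded, $\xi=O(d/L)\to0$ uniformly in $P$. If $\sigma_P=0$, then $\hat P_n=P$ and $\hat m=m_P$ by \eqref{th1a}. Part (a) therefore gives the upper bound in \eqref{th3b}.

The lower bound is a standard two-point argument; compare~\cite{DM}. Fix $\epsilon\in(0,1)$. Define $r>0$ by $\log\cosh r=(1-\epsilon)L/n$, and let $t=\tanh r$. Under $R_t$ and $R_t^\dagger$, a sample $(s_1v,\dots,s_nv)$ with $s_i=\pm1$ has probability $(2\cosh r)^{-n}\exp(\pm r\sum_is_i)$. Every estimate is at distance at least $t=\sigma_{R_t}\sinh r$ from one of the two means. So, under one of the two measures, an error of at least this size has probability at least
\begin{align}
\frac12\sum_{s_1,\dots,s_n}(2\cosh r)^{-n}e^{-r|\sum_is_i|}\ge\frac12\exp\bigl(-(1-\epsilon)L-r\sqrt n\bigr),
\end{align}
by Jensen's inequality. Since $r\sqrt n=O(\sqrt L)$ and $L\to\infty$, this eventually exceeds $\delta$. Hence $\rho^*\ge\sinh r=\sqrt{e^{2(1-\epsilon)L/n}-1}$. As $L/n$ is bounded and $\epsilon$ is arbitrary, \eqref{th3b} follows.
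\end{proof}

\section{Conclusion}
For a given separation of the means, a binary pair has the smallest Chernoff radius among all families of probability measures on $\Reals^d$ with finite nonzero covariances. Under condition \eqref{th2a}, it also minimizes the power-mean divergences of orders in $[-1,1]$. The first result determines the minimax error of mean estimation with unknown covariance when $d=o(\log(1/\delta))$ and $\log(1/\delta)=O(n)$.

Two questions remain. One is to find the R\'enyi orders and symmetric $f$-divergences for which the analogue of \eqref{th1b} holds. The other is to determine the minimax error when both $d$ and $\log(1/\delta)$ are proportional to $n$.

\end{document}
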